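# Short Regret Proofs for Communication-Efficient Decentralized Online DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022a) gave two decentralized online algorithms for monotone continuous DR-submodular maximization, each using one stochastic gradient per node and round. **Mono-DMFW** has $(1-1/e)$-regret $O(T^{4/5})$, and **DOBGA** has $(1-1/e)$-regret $O(\sqrt T)$. We give short, self-contained proofs of both theorems for the unchanged algorithms. The two proofs start from one inequality along a path. For Mono-DMFW, a conditional expectation taken at the outset removes the variance-reduction analysis. For DOBGA, the squared distance lost in the averaging step pays for all disagreement between nodes, so no consensus lemma is needed. Our bounds imply the original ones with their constants, once a missing square is restored in the second. They also show that Mono-DMFW has regret $O(T^{3/4})$ under a simpler choice of parameters.

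## 1 Introduction

When data arrive continually at the machines of a network, each machine has to act before it knows the current objective, and it can consult only its neighbors. In applications such as recommendation and marketing, the objectives are monotone and have diminishing returns. The natural goal is then for every node to earn a $1-1/e$ fraction of the best fixed reward, up to a sublinear regret.

Zhang et al. (2022a) reached this goal with one gradient query and a constant number of neighbor exchanges per round. Their two algorithms are short, but the analyses are long. The proof for Mono-DMFW uses twelve lemmas. It follows the average of the functions not yet drawn by a random permutation, and it imports a variance-reduction theorem with a two-phase step schedule. The proof for DOBGA imports a boosting inequality, follows the network average, and separately controls the projection residuals and two consensus errors. This leads to the question:

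> **How much of this machinery do the two regret bounds require?**

We show that one integration and a few scalar recursions suffice.

- For **Mono-DMFW**, the regret depends on the gradient estimates only through their conditional means. These means are moving averages of exact gradients, so only their lag has to be bounded. The resulting Theorem 1 holds for every step schedule in $(0,1]$ and has no logarithmic term.
- For **DOBGA**, we expand one squared distance and keep the negative term produced by averaging. Completing a square then gives Theorem 2, for arbitrary starting points.
- In both cases the ratio $1-1/e$ comes from Lemma 1, applied to a polygon for the first algorithm and to a segment for the second.

No lemma from earlier work is assumed.

## 2 Related Works

**Table 1.** Analyses of the two algorithms. "# Lemmas" includes the lemmas quoted without proof, which "Imported" describes.

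| Method | Analysis | Regret | # Lemmas | Imported |
|---|---|---|---|---|
| Mono-DMFW | Zhang et al. (2022a) | $O(T^{4/5})$ | 12 | variance reduction |
| Mono-DMFW | This paper | $O(T^{4/5})$; $O(T^{3/4})$ if retuned | 2 | none |
| DOBGA | Zhang et al. (2022a) | $O(\sqrt T)$ | 5 | boosting inequality |
| DOBGA | This paper | $O(\sqrt T)$ | 1 | none |

The differential inequality behind Lemma 1 is that of continuous greedy (Calinescu et al., 2011), written with an exponential Lyapunov function as in Du (2022). On a segment it gives the boosting inequality of Zhang et al. (2022b), a continuous relative of the non-oblivious local search of Filmus and Ward (2014). Chen et al. (2018) introduced Meta-Frank-Wolfe, and Zhang et al. (2019) reduced it to one query per round through blocks and random permutations.

The work closest to our first proof is Pedramfar et al. (2024). They delete the momentum step from the centralized algorithm, pass unbiased gradients to the linear oracles, and obtain regret $O(T^{2/3})$. The insight that variance reduction is unnecessary is theirs. We apply it to an algorithm that keeps two layers of momentum, so that its estimates are biased, and Lemma 2 bounds that bias.

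In the decentralized setting, Zhu et al. (2021) gave the first online algorithm for this problem. Nguyen et al. (2022) obtained $O(T^{4/5})$ with gradient tracking and variance reduction. Liao et al. (2023) obtained a projection-free $O(T^{3/4})$ bound using infeasible projections, and Lu et al. (2025) generalized it. Wan et al. (2026) reduce the problem to decentralized online convex optimization. With other algorithms, they reach a sharper dependence on the network and a projection-free rate of order $T^{2/3}$. Their reductions take both a regret bound and a consensus bound as inputs. Our aim is a simpler proof, and we do not claim the best known rates.

DOBGA builds on the distributed online gradient method of Yan et al. (2013). The sum of squared distances used in our second proof is a standard potential (Ram et al., 2010; Yuan et al., 2024), which those works pair with a separate consensus estimate. That averaging decreases a quadratic potential is also classical (Xiao and Boyd, 2004), as is the view of averaging as a penalty on disagreement (Yuan et al., 2016). We use this decrease in place of the consensus estimate.

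## 3 Preliminaries

### 3.1 Notations

Let $\alpha=1-1/e$ and $[K]=\{1,\dots,K\}$. Vectors in $\mathbb R^n$ carry the Euclidean norm. Inequalities between vectors, and their maximum $\vee$, are coordinatewise.

A *stack* $\mathbf x=(x_1,\dots,x_N)$ holds one vector per node, and $\bar x$ is its mean. A single vector is identified with the constant stack. For an $N\times N$ matrix $A=[a_{ij}]$, put $(A\mathbf x)_i=\sum_j a_{ij}x_j$. Define

$$
\langle \mathbf x,\mathbf y\rangle_N=\frac1N\sum_{i}\langle x_i,y_i\rangle,\qquad
\|\mathbf x\|_N^2=\langle \mathbf x,\mathbf x\rangle_N,\qquad
\delta(\mathbf x)=\|\mathbf x-\bar x\|_N .
$$

The disagreement $\delta$ is a seminorm with $\delta(\mathbf x)\le\|\mathbf x\|_N$. For every vector $u$ and node $j$,

$$
\|\mathbf x-u\|_N^2=\|\bar x-u\|^2+\delta(\mathbf x)^2,\qquad
\frac1N\sum_i\|x_i-\bar x\|\le\delta(\mathbf x),\qquad
\|x_j-\bar x\|\le\sqrt N\,\delta(\mathbf x). \tag{1}
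$$

### 3.2 Continuous DR-Submodularity

Let $\mathcal X\subset\mathbb R^n_+$ be a compact box with a corner at the origin. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone* if $\nabla f\ge0$. It is *DR-submodular* if $\nabla f(x)\le\nabla f(y)$ whenever $x\ge y$. These two properties enter our proofs only through the next lemma.

**Lemma 1** (Proof in Appendix A). *Let $f:\mathcal X\to\mathbb R_+$ be continuously differentiable, monotone and DR-submodular. For every $u\in\mathcal X$ and every continuous piecewise linear path $y:[0,1]\to\mathcal X$,*

$$
\alpha f(u)-f(y(1))\le\int_0^1e^{s-1}\big\langle\nabla f(y(s)),\,u-y'(s)\big\rangle\,ds .
$$

### 3.3 Problem Formulation

There are $N$ nodes in an undirected network, and $a_{ij}=0$ unless $i$ and $j$ are equal or adjacent. In round $t\in[T]$, node $i$ plays $x_i(t)\in\mathcal K$ and then gains access to a local function $f_{t,i}$. The regret of node $j$ is

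$$
\mathcal R_\alpha(T,j)=\max_{u\in\mathcal K}\ \frac1N\sum_{t=1}^T\sum_{i=1}^N\big[\alpha f_{t,i}(u)-f_{t,i}(x_j(t))\big].
$$

We take the hypotheses of Zhang et al. (2022a) in the form in which their proofs use them. In particular, the functions are fixed in advance. From now on, $u$ denotes a deterministic maximizer in the definition above.

**Assumption 1.** $A$ is nonnegative, symmetric and doubly stochastic, and $\beta=\max(|\lambda_2(A)|,|\lambda_N(A)|)<1$.

**Assumption 2.** $\mathcal K\subseteq\mathcal X$ is compact and convex, with diameter $D$ and radius $r=\max_{x\in\mathcal K}\|x\|$.

**Assumption 3.** Each $f_{t,i}:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular, with an $L$-Lipschitz gradient.

**Assumption 4.** Given everything that precedes it, a query $\widetilde\nabla f_{t,i}(x)$ has mean $\nabla f_{t,i}(x)$ and mean squared error at most $\sigma^2$.

By Assumption 1 and the spectral theorem,

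$$
A\mathbf x\ \text{ has mean }\ \bar x,\qquad \delta(A\mathbf x)\le\beta\,\delta(\mathbf x). \tag{2}
$$

## 4 One-Shot Decentralized Meta-Frank-Wolfe Algorithm

Mono-DMFW cuts the horizon into $Q$ blocks of $K$ rounds, so $T=KQ$. Node $i$ runs $K$ online linear maximization oracles $\mathcal E_i^1,\dots,\mathcal E_i^K$ over $\mathcal K$, each of which moves once per block. We omit the block index $q$ when it is clear.

> **Algorithm 1: Mono-DMFW** (Zhang et al., 2022a)
>
> In each block $q\in[Q]$, set $\mathbf x^0=\mathbf g^0=\mathbf d^0=0$ and do the following.
>
> 1. For $k\in[K]$, let $v_i^k$ be the output of $\mathcal E_i^k$, and set $\mathbf x^k=A\mathbf x^{k-1}+\mathbf v^k/K$.
> 2. Node $i$ draws a fresh uniformly random ordering $t_i^1,\dots,t_i^K$ of the rounds of the block. It plays $x_i^K$ in all these rounds.
> 3. For $k\in[K]$, set
> $$g_i^k=(1-\eta_k)g_i^{k-1}+\eta_k\widetilde\nabla f_{t_i^k,i}(x_i^k),\qquad \mathbf d^k=(1-\gamma)A\mathbf d^{k-1}+\gamma\mathbf g^k,$$
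> and give $\mathcal E_i^k$ the payoff function $\langle d_i^k,\cdot\rangle$.

By convexity and induction, $x_i^k\in\frac kK\mathcal K\subseteq\mathcal X$. Hence the queries are well defined and the actions are feasible.

**Assumption 5.** Each oracle satisfies $\mathbb E\sum_{q=1}^Q\langle d_i^k(q),u-v_i^k(q)\rangle\le M_0\sqrt Q$.

All the points $v_i^k$ and $x_i^k$ of a block are determined before its orderings and gradient noise are drawn. The oracle payoffs are linear in $d_i^k$. We may therefore replace $d_i^k$ by its conditional mean before taking any norm, and its fluctuations never have to be estimated.

**Theorem 1** (Proof in Appendix B). *Suppose Assumptions 1–5 hold and $\|\nabla f_{t,i}\|\le G$ on $\mathcal X$. Let $0<\gamma\le1$ and $0<\eta\le\eta_k\le1$ for all $k$. Then, for every node $j$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal R_\alpha(T,j)\le D(G+Lr)\Big(\frac Q\gamma+\frac Q\eta\Big)+\frac{r(LD+G\sqrt N)}{1-\beta}\,Q+\frac{GD\,T\gamma}{1-(1-\gamma)\beta}+M_0K\sqrt Q .
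$$

**Remark 1.** Theorem 1 of Zhang et al. (2022a) takes $\eta_k=2/(k+3)^{2/3}$ for $k\le K/2+1$, and $\eta_k=1.5/(K-k+2)^{2/3}$ afterwards. Its bound is $N$ times

$$
\begin{aligned}
&\frac{GDQ}{\gamma}+\Big(\frac{Lr^2}2+\frac{r(LD+G\sqrt N)}{1-\beta}\Big)Q+D(2G+Lr)\frac{Q\log(K+1)}\gamma\\
&\qquad+2D\sqrt{C_6}\,QK^{2/3}+\frac{D\sqrt{2(\sigma^2+G^2)}\,T\gamma}{1-(1-\gamma)\beta}+M_0K\sqrt Q,
\end{aligned}\tag{3}
$$

where the constant $C_6$ is at least $32(2G+Lr)^2$.

For $K\ge2$ we have $\log(K+1)\ge1$. We also have $K^{-2/3}\le\eta_k\le1$, since $4\le k+3\le 5K/2$ in the first phase and $2\le K-k+2\le K$ in the second. With $\eta=K^{-2/3}$, our bound is thus at most (3), term by term. For $K=1$, the fourth term of (3) is already at least the trivial regret bound $GDT$.

The original theorem follows, even without its factor $N$. The choice $K=T^{3/5}$, $Q=T^{2/5}$, $\gamma=T^{-1/5}$ gives $O(T^{4/5})$.

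**Remark 2.** The choice $\eta_k=1$, $K=Q=\sqrt T$, $\gamma=T^{-1/4}$ gives $O(T^{3/4})$. The payoffs seen by the oracles stay bounded under this change. Indeed, $d_i^k$ is a combination of stochastic gradients with deterministic nonnegative weights of sum at most one. Hence $\mathbb E\|d_i^k\|^2\le G^2+\sigma^2$ for every choice of parameters, and any almost-sure bound on the stochastic gradients also holds for $d_i^k$.

## 5 Decentralized Online Boosting Gradient Ascent

### 5.1 Boosting Auxiliary Function

Zhang et al. (2022b) run gradient ascent on an auxiliary function whose gradient at $x$ is $\int_0^1e^{s-1}\nabla f(sx)\,ds$. If $z$ has density $e^{z-1}/\alpha$ on $[0,1]$, this vector is the mean of $\alpha\widetilde\nabla f(zx)$. Lemma 1 with $y(s)=sx$ therefore gives their inequality

$$
\alpha f(u)-f(x)\le\mathbb E\big\langle\alpha\widetilde\nabla f(zx),\,u-x\big\rangle . \tag{4}
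$$

The normalization $f(0)=0$ is not needed.

### 5.2 Decentralized Online Boosting Gradient Ascent

Let $\Pi_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$.

> **Algorithm 2: DOBGA** (Zhang et al., 2022a)
>
> Start from any points $x_i(1)\in\mathcal K$. In round $t\in[T]$, node $i$ does the following.
>
> 1. Play $x_i(t)$, and draw a fresh $z_i(t)$ with density $e^{z-1}/\alpha$ on $[0,1]$.
> 2. Query $g_i(t)=\alpha\widetilde\nabla f_{t,i}\big(z_i(t)\,x_i(t)\big)$.
> 3. Set $x_i(t+1)=\Pi_{\mathcal K}\big(\sum_ja_{ij}x_j(t)+\eta_tg_i(t)\big)$.

A disagreement of size $\delta$ costs regret linear in $\delta$. Averaging, however, lowers the mean squared distance to $u$ by at least $(1-\beta^2)\delta^2$, and this gain enters the regret with weight $1/(2\eta_t)$. The net cost of disagreement in a round is thus $O(\eta_t)$, whatever the value of $\delta$.

**Theorem 2** (Proof in Appendix C). *Suppose Assumptions 1–4 hold and every stochastic gradient has conditional second moment at most $G_1^2$. Let $\eta_1\ge\dots\ge\eta_T>0$. Then, for every node $j$, Algorithm 2 satisfies*

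$$
\mathbb E\,\mathcal R_\alpha(T,j)\le\frac{D^2}{2\eta_T}+G_1^2\Big(\frac12+\kappa\Big)\sum_{t=1}^T\eta_t,\qquad \kappa=\frac{(3+\sqrt N)^2}{2(1-\beta^2)} .
$$

*If all nodes start at the same point, the bound also holds with $\kappa=(3+\sqrt N)/(1-\beta)$.*

**Remark 3.** Theorem 2 of Zhang et al. (2022a) assumes $\|\widetilde\nabla f_{t,i}\|\le G_1$. With the correction in Remark 4, its bound is $ND^2/(2\eta_T)+C_7\sum_t\eta_t$, where

$$
C_7=G_1^2\Big(2N+\frac{4N}{1-\beta}+\frac{2(N+N^{3/2})}{\beta(1-\beta)}\Big)\ \ge\ 2NG_1^2\Big(1+\frac{3+\sqrt N}{1-\beta}\Big).
$$

Since $3+\sqrt N\le4N$, our first bound implies it, and $\eta_t=1/\sqrt t$ gives $O(\sqrt T)$. The original proof omits the initial disagreement, so it treats a common starting point. In that case our second bound is at most $1/N$ times theirs.

**Remark 4.** The original statement prints $D$ in place of $D^2$, but the square is necessary. Take $\mathcal K=\mathcal X=[0,D]$, $T=1$, $f_{1,i}(x)=x$, exact gradients and $x_i(1)=0$, on any fixed network with $0<\beta<1$. The regret is $\alpha D$. With $\eta_1=\sqrt D$, the printed bound is only $O(\sqrt D)$ as $D\to\infty$.

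## 6 Conclusion

Both regret theorems of Zhang et al. (2022a) follow from one path inequality and elementary estimates. Mono-DMFW needs a bound on the lag of its averages but none on their variance, which frees its step schedule. DOBGA needs only the expansion of one squared distance.

## References

- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák (2011). Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*
- L. Chen, H. Hassani, A. Karbasi (2018). Online continuous submodular maximization. *AISTATS*; arXiv:1802.06052.
- D. Du (2022). Lyapunov function approach for approximation algorithm design and analysis: with applications in submodular maximization. arXiv:2205.12442.
- Y. Filmus, J. Ward (2014). Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*
- Y. Liao, Y. Wan, C. Yao, M. Song (2023). Improved projection-free online continuous submodular maximization. arXiv:2305.18442.
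- Y. Lu, M. Pedramfar, V. Aggarwal (2025). Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. arXiv:2501.18183.
- T.-A. Nguyen, N. K. Thang, D. Trystram (2022). One gradient Frank-Wolfe for decentralized online convex and submodular optimization. arXiv:2210.16790.
- M. Pedramfar, Y. Y. Nadew, C. J. Quinn, V. Aggarwal (2024). Unified projection-free algorithms for adversarial DR-submodular optimization. *ICLR*; arXiv:2403.10063.
- S. S. Ram, A. Nedić, V. V. Veeravalli (2010). Distributed stochastic subgradient projection algorithms for convex optimization. *J. Optim. Theory Appl.*; arXiv:0811.2595.
- Y. Wan, Y. Shen, D. Yu, B. Xue, M. Song (2026). Improved approximate regret for decentralized online continuous submodular maximization via reductions. arXiv:2602.09502.
- L. Xiao, S. Boyd (2004). Fast linear iterations for distributed averaging. *Systems & Control Letters.*
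- F. Yan, S. Sundaram, S. V. N. Vishwanathan, Y. Qi (2013). Distributed autonomous online learning: regrets and intrinsic privacy-preserving properties. *IEEE Trans. Knowl. Data Eng.*
- D. Yuan, A. Proutiere, G. Shi (2024). Multi-agent online optimization. *Foundations and Trends in Optimization.*
- K. Yuan, Q. Ling, W. Yin (2016). On the convergence of decentralized gradient descent. *SIAM J. Optim.*
- M. Zhang, L. Chen, H. Hassani, A. Karbasi (2019). Online continuous submodular maximization: from full-information to bandit feedback. *NeurIPS.*
- Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, Y. Yang (2022a). Communication-efficient decentralized online continuous DR-submodular maximization. arXiv:2208.08681.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang (2022b). Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML.*
- J. Zhu, Q. Wu, M. Zhang, R. Zheng, K. Li (2021). Projection-free decentralized online learning for submodular maximization over time-varying networks. *J. Mach. Learn. Res.*

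## Appendix A. Proofs in Section 3

**Proof of Lemma 1.** For any $x\in\mathcal X$,

$$
f(u)-f(x)\le f(u\vee x)-f(x)\le\langle\nabla f(x),(u\vee x)-x\rangle\le\langle\nabla f(x),u\rangle .
$$

The first step is monotonicity. The second holds because $\nabla f\le\nabla f(x)$ on the segment from $x$ to $u\vee x$. The third uses $\nabla f(x)\ge0$ and $(u\vee x)-x\le u$.

Hence $\phi(s)=e^{s-1}\big(f(u)-f(y(s))\big)$ satisfies

$$
\phi'(s)\le e^{s-1}\langle\nabla f(y(s)),u-y'(s)\rangle
$$

away from the corners of the path. Integrate over $[0,1]$, and note that $\phi(1)-\phi(0)\ge\alpha f(u)-f(y(1))$ because $f(y(0))\ge0$. ∎

## Appendix B. Proofs in Section 4

We first bound the lag of two successive moving averages. The parameters $\gamma,\eta,\eta_k$ are as in Theorem 1.

**Lemma 2.** *Let $h_0=b_0=c_0=0$. For $k\in[K]$, let $h_k,m_k$ be vectors with $\|m_k-h_k\|\le\varepsilon$, and set*

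$$
b_k=(1-\eta_k)b_{k-1}+\eta_km_k,\qquad c_k=(1-\gamma)c_{k-1}+\gamma b_k .
$$

*If $\sum_{k=1}^K\|h_k-h_{k-1}\|\le V$, then $\sum_{k=1}^K\|c_k-h_k\|\le K\varepsilon+(1/\gamma+1/\eta-2)V$.*

**Proof.** Put $\Delta_k=\|h_k-h_{k-1}\|$, and let $p_k$ and $p_k'$ be the positive parts of $\|b_k-h_k\|-\varepsilon$ and $\|c_k-h_k\|-\varepsilon$. The triangle inequality gives $\|b_k-h_k\|\le(1-\eta_k)(\varepsilon+p_{k-1}+\Delta_k)+\eta_k\varepsilon$. Treating $c_k$ in the same way, we get

$$
p_k\le(1-\eta)(p_{k-1}+\Delta_k),\qquad p'_k\le(1-\gamma)(p'_{k-1}+\Delta_k)+\gamma p_k .
$$

Sum over $k$ and use $p_0=p_0'=0$. This gives $\sum_k p_k\le(1/\eta-1)V$ and $\sum_k p_k'\le(1/\gamma-1)V+\sum_k p_k$. ∎

**Proof of Theorem 1.** Fix a block. Let $f_i$ be the average of the $K$ functions of node $i$ in this block, and let $f=\frac1N\sum_if_i$. The block contributes $K[\alpha f(u)-f(x_j^K)]$ to the regret.

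*Step 1: conditional means.* Let a hat denote expectation given the earlier blocks and the current outputs $\mathbf v^1,\dots,\mathbf v^K$. This conditioning fixes every $\mathbf x^k$ and leaves each $t_i^k$ uniform on the block. By Assumption 4,

$$
\hat g_i^k=(1-\eta_k)\hat g_i^{k-1}+\eta_k\nabla f_i(x_i^k),\qquad
\hat{\mathbf d}^k=(1-\gamma)A\hat{\mathbf d}^{k-1}+\gamma\hat{\mathbf g}^k . \tag{5}
$$

In particular, $\|\hat g_i^k\|\le G$. By (2), we have $\delta(\mathbf x^k)\le\beta\delta(\mathbf x^{k-1})+r/K$ and $\delta(\hat{\mathbf d}^k)\le(1-\gamma)\beta\delta(\hat{\mathbf d}^{k-1})+\gamma G$. Both sequences start at zero, so

$$
\delta(\mathbf x^k)\le\frac r{K(1-\beta)},\qquad \delta(\hat{\mathbf d}^k)\le\frac{\gamma G}{1-(1-\gamma)\beta}. \tag{6}
$$

*Step 2: lag.* For $k\in[K]$, put $h_k=\nabla f(\bar x^k)$ and $m_k=\frac1N\sum_i\nabla f_i(x_i^k)$. By (2) and (5), the means of the stacks $\hat{\mathbf g}^k$ and $\hat{\mathbf d}^k$ are the vectors $b_k$ and $c_k$ of Lemma 2.

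By smoothness, (1) and (6), we may take $\varepsilon=Lr/(K(1-\beta))$ in that lemma. Since $\|h_1\|\le G$ and $\bar x^k-\bar x^{k-1}=\bar v^k/K$, we may take $V=G+Lr$. Using $\|\hat{\mathbf d}^k-h_k\|_N\le\|c_k-h_k\|+\delta(\hat{\mathbf d}^k)$, we obtain

$$
\sum_{k=1}^K\|\hat{\mathbf d}^k-h_k\|_N\le\Big(\frac1\gamma+\frac1\eta-2\Big)(G+Lr)+\frac{Lr}{1-\beta}+\frac{K\gamma G}{1-(1-\gamma)\beta}=:\Lambda .
$$

*Step 3: the path.* Apply Lemma 1 to $f$ and the polygon with $y(k/K)=\bar x^k$. On $I_k=(\frac{k-1}K,\frac kK)$ we have $y'=\bar v^k\in\mathcal K$ and $\|\nabla f(y(s))-h_k\|\le Lr/K$. With $w_k=K\int_{I_k}e^{s-1}ds\in(0,1]$, it follows that

$$
\begin{aligned}
K[\alpha f(u)-f(\bar x^K)]
&\le\sum_kw_k\langle h_k,u-\mathbf v^k\rangle_N+LrD\\
&\le\sum_kw_k\langle\hat{\mathbf d}^k,u-\mathbf v^k\rangle_N+D(\Lambda+Lr).
\end{aligned}
$$

By (1) and (6), replacing $\bar x^K$ by $x_j^K$ on the left costs at most $G\sqrt N\,r/(1-\beta)$.

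Now take expectations. The hats disappear, because $\mathbf v^k$ is fixed by the conditioning. The weights $w_k$ are the same in every block, so summing over blocks and applying Assumption 5 to each oracle gives

$$
\mathbb E\,\mathcal R_\alpha(T,j)\le M_0K\sqrt Q+QD(\Lambda+Lr)+\frac{QG\sqrt N\,r}{1-\beta}.
$$

The term $-2(G+Lr)$ in $\Lambda$ absorbs the extra $Lr$, and the theorem follows. ∎

## Appendix C. Proofs in Section 5

**Proof of Theorem 2.** Fix a round $t$, and let $\mathbb E_t$ denote expectation given the earlier rounds. Write $\mathbf x=\mathbf x(t)$, $\mathbf g=\mathbf g(t)$ and $\delta_t=\delta(\mathbf x)$. We have $\mathbb E_t\|\mathbf g\|_N^2\le G_1^2$, and each $f_{t,i}$ is $G_1$-Lipschitz by Jensen's inequality.

By (1) and (2), $\frac1N\sum_i\|x_i-x_j\|\le(1+\sqrt N)\delta_t$ and $\|A\mathbf x-\mathbf x\|_N\le2\delta_t$. Put $B=(3+\sqrt N)G_1$ and apply (4) to each $f_{t,i}$ at $x_i$. The regret of the round then satisfies

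$$
\begin{aligned}
\rho_t:=\frac1N\sum_i\big[\alpha f_{t,i}(u)-f_{t,i}(x_j)\big]
&\le\mathbb E_t\langle\mathbf g,u-\mathbf x\rangle_N+(1+\sqrt N)G_1\delta_t\\
&\le\mathbb E_t\langle\mathbf g,u-A\mathbf x\rangle_N+B\delta_t .
\end{aligned}
$$

Again by (1) and (2), $\|A\mathbf x-u\|_N^2\le\|\mathbf x-u\|_N^2-(1-\beta^2)\delta_t^2$. Projection does not increase the distance to a point of $\mathcal K$, so

$$
\|\mathbf x(t+1)-u\|_N^2\le\|\mathbf x-u\|_N^2-(1-\beta^2)\delta_t^2-2\eta_t\langle\mathbf g,u-A\mathbf x\rangle_N+\eta_t^2\|\mathbf g\|_N^2 .
$$

With $\Phi_t=\mathbb E\|\mathbf x(t)-u\|_N^2\in[0,D^2]$, the last two displays give

$$
\mathbb E\rho_t\le\frac{\Phi_t-\Phi_{t+1}}{2\eta_t}+\frac{\eta_tG_1^2}2+\mathbb E\Big[B\delta_t-\frac{1-\beta^2}{2\eta_t}\,\delta_t^2\Big]. \tag{7}
$$

Completing the square bounds the bracket by $\eta_tB^2/(2(1-\beta^2))$. Since the steps are nonincreasing, with the convention $1/\eta_0=0$ we have

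$$
\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{2\eta_t}\le\sum_{t=1}^T\frac{\Phi_t}2\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)\le\frac{D^2}{2\eta_T}.
$$

Summing (7) over $t$ proves the first bound.

For the second bound, suppose $\delta_1=0$. Every entry of $A\mathbf x$ lies in $\mathcal K$, so $\|\mathbf x(t+1)-A\mathbf x\|_N\le\eta_t\|\mathbf g\|_N$. Hence $\mathbb E\delta_{t+1}\le\beta\,\mathbb E\delta_t+\eta_tG_1$, and summing gives $\sum_t\mathbb E\delta_t\le G_1\sum_t\eta_t/(1-\beta)$. Now bound the bracket in (7) by $B\delta_t$ and sum as before. ∎
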